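# A Viscosity Iteration Process for Nonexpansive Mappings and Maximal Monotone Operators That Need Not Have a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nandal, Chugh and Postolache proved that a viscosity iteration composed of averaged mappings and resolvents converges strongly in a Hilbert space when the operators have a common solution and the step sizes stay away from zero. We extend their theorem to inconsistent problems. Let all operators use one step size $\lambda_n$. Let the viscosity weights satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n^2\to c\in[0,\infty]$, and let $\alpha_n/\lambda_n$ tend to zero with bounded variation. If $0<c<\infty$, the same iteration converges strongly to a zero of the sum of the operators whenever such a zero exists. No constraint qualification is needed, and the limit is identified by a variational inequality on the Kuhn–Tucker set. This statement is false for $c=0$ and for $c=\infty$. It is restored for $c=0$ by a common zero, and for $c=\infty$ by maximality of the sum. For $0<c<\infty$ and suitable parameters with $\alpha_n$ of order $1/n$, the multipliers also converge strongly and the residuals are $O(n^{-1/2})$.

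**Keywords:** viscosity approximation; maximal monotone operator; zero of a sum; inconsistent feasibility problem; Kuhn–Tucker set; strong convergence

## 1. Introduction

Compositions of averaged mappings and resolvents are a standard tool for problems that involve several operators. In infinite dimensions their iterates may converge only weakly. The anchoring of Halpern [1] and the viscosity method of Moudafi [2] restore strong convergence. In this line, Nandal, Chugh and Postolache [3] considered nonexpansive mappings $V,T_1,\dots,T_m$, maximal monotone operators $B_1,B_2$, a contraction $g$, and the process

$$
y_n=\alpha_ng(x_n)+(1-\alpha_n)J^{B_2}_{\mu_n}V_nx_n,\qquad x_{n+1}=J^{B_1}_{\rho_n}T^n_m\cdots T^n_1y_n,\tag{1}
$$

where $V_n=(1-\beta_n)I+\beta_nV$ and $T_i^n=(1-\gamma^i_n)I+\gamma^i_nT_i$. Their main theorem gives strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, the relaxation parameters stay away from $0$ and $1$, and the resolvent parameters stay away from $0$. It assumes that the set $\Gamma$ of common fixed points and zeros is nonempty.

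Aoyama and Toyoda [4] proved a theorem of this kind for strongly nonexpansive sequences in Banach spaces. Recently, Sulaver [5] allowed the resolvent parameter $\lambda_n$ of a closely related process to vanish, and showed that $\alpha_n/\lambda_n^2\to0$ is a sharp condition for convergence to the selected common solution. At the critical scale $\alpha_n/\lambda_n^2\to c\in(0,\infty)$, that paper determines the limit for a class of skew-adjoint linear operators. These works also require a common solution.

When $\Gamma$ is empty, the natural substitute is the set $Z\supset\Gamma$ of zeros of

$$
(I-V)+\sum_{i=1}^m(I-T_i)+B_1+B_2.
$$

For convex feasibility with $T_i=P_{C_i}$, this is the set of least squares solutions. Passty [6] showed that products of resolvents with suitably vanishing steps find a zero of the sum. His theorem requires the sum to be maximal monotone and gives weak convergence of averages. Strongly convergent methods that avoid a constraint qualification are known [7,8], but they are different algorithms, and they handle several operators in a product space.

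We show that (1) itself converges strongly to a point of $Z$ at the critical scale, provided that the operators share one step size and $\alpha_n/\lambda_n$ satisfies a mild variation condition. The only hypothesis linking the operators is $Z\ne\emptyset$. To our knowledge, this is new even for two resolvents. The result is part of a theorem that treats all values $c\in[0,\infty]$, allows any finite number of set-valued operators, and contains the main theorem of [3] in the case $c=0$. We also show that, within this class of parameters, only the critical scale solves every solvable problem.

Several earlier ideas are used. A composition of two resolvents regularizes the dual problem (see [9]), and Moudafi [10] studied the regularization of a sum of two operators in a static setting. The critical scale is the one at which this dual regularization balances the primal one supplied by $g$. The Kuhn–Tucker set below is the extended solution set of Eckstein and Svaiter [11]. Our limit argument combines averaging, as in [6], with the observation in [12] that maximality of the sum is unnecessary when the multipliers are bounded. The variation condition is a discrete analogue of one used by Cominetti, Peypouquet and Sorin [13].

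## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $J^A_\lambda=(I+\lambda A)^{-1}$. Elements of $\mathcal H^N$ are written $\mathbf w=(w^1,\dots,w^N)$.

**Definition 1.** *A monotone operator $A$ is called*

1. *$\theta$-inverse strongly monotone ($\theta$-ism), where $\theta>0$, if $A\colon\mathcal H\to\mathcal H$ and $\langle Ax-Ay,x-y\rangle\ge\theta\|Ax-Ay\|^2$ for all $x,y$;*
2. *paramonotone, if $w\in Ax$, $w'\in Ax'$ and $\langle w-w',x-x'\rangle=0$ imply $w'\in Ax$.*

We use the following standard facts [14]. If $T$ is nonexpansive, then $I-T$ is $\frac12$-ism. Ism operators and subdifferentials of proper lower semicontinuous convex functions are maximal monotone and paramonotone. A maximal monotone operator has a closed convex set of zeros, and a Cartesian product of such operators is maximal monotone. A variational inequality with a Lipschitz, strongly monotone operator on a nonempty closed convex set has exactly one solution.

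For maximal monotone operators $A_1,\dots,A_N$ on $\mathcal H$, put

$$
\Gamma=\bigcap_{i=1}^NA_i^{-1}0,\qquad Z=(A_1+\dots+A_N)^{-1}0,
$$

and define the Kuhn–Tucker set

$$
K=\Big\{(p,\mathbf w)\in\mathcal H\times\mathcal H^N:\ w^i\in A_ip\ \text{for all }i,\ \ \sum_iw^i=0\Big\}.
$$

Thus $Z$ consists of the first components of the points of $K$, and $p\in\Gamma$ if and only if $(p,\mathbf 0)\in K$. Define $L\colon\mathcal H^N\to\mathcal H^N$ by $(L\mathbf w)^i=w^1+\dots+w^i$. Expanding the sums gives

$$
\langle L\mathbf u,\mathbf v\rangle+\langle\mathbf u,L\mathbf v\rangle=\langle\mathbf u,\mathbf v\rangle+\Big\langle\sum_iu^i,\sum_iv^i\Big\rangle.\tag{2}
$$

**Lemma 1.** *A pair $(p,\mathbf w)$ with $\sum_iw^i=0$ belongs to $K$ if and only if*

$$
\sum_i\big(\langle w^i,z^i\rangle+\langle f^i,p-z^i\rangle\big)\le0\quad\text{whenever }f^i\in A_iz^i\text{ for all }i.\tag{3}
$$

*In particular, $K$ is closed and convex (cf. [11]). If $Z\neq\emptyset$, $g$ is a contraction and $c\in(0,\infty)$, there is a unique $(p_c,\mathbf w_c)\in K$ such that*

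$$
c\,\langle p_c-g(p_c),p-p_c\rangle+\langle L\mathbf w_c,\mathbf w-\mathbf w_c\rangle\ge0\quad\text{for all }(p,\mathbf w)\in K.\tag{4}
$$

**Proof.** Since $\sum_i\langle w^i,p\rangle=0$, inequality (3) says that $\sum_i\langle w^i-f^i,p-z^i\rangle\ge0$. The first assertion therefore follows from maximality of $A_1\times\dots\times A_N$. The left side of (3) is continuous and affine in $(p,\mathbf w)$, so $K$ is closed and convex. By (2), $\langle L\mathbf u,\mathbf u\rangle\ge\frac12\|\mathbf u\|^2$. Hence $(p,\mathbf w)\mapsto(c(p-g(p)),L\mathbf w)$ is Lipschitz and strongly monotone, and (4) has a unique solution. □

**Lemma 2.** *Let $\{\alpha_n\}\subset(0,1)$ satisfy $\sum\alpha_n=\infty$, and fix $\eta\in(0,1]$ and $n_0\ge0$. For a scalar or vector sequence $\{\xi_j\}$, put*

$$
\Pi_{n,j}=\prod_{i=j+1}^n(1-\eta\alpha_i),\qquad M_n[\xi_j]=\eta\sum_{j=n_0}^n\alpha_j\Pi_{n,j}\,\xi_j .
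$$

1. *We have $M_n[1]\le1$ and $M_n[1]\to1$. If $\xi_j\ge0$, $\sup_nM_n[\xi_j]<\infty$ and $\sigma_j\to0$, then $M_n[\sigma_j\xi_j]\to0$.*
2. *Let $\lambda_n>0$ and $\varepsilon_n=\alpha_n/\lambda_n\to0$. Suppose that $\sum|\varepsilon_n-\varepsilon_{n-1}|<\infty$ or $|\varepsilon_n-\varepsilon_{n-1}|=o(\alpha_n)$. Then $M_n[(\xi_j-\xi_{j+1})/\lambda_j]\to0$ for every bounded sequence $\{\xi_j\}$.*

**Proof.** We have $\eta\alpha_j\Pi_{n,j}=\Pi_{n,j}-\Pi_{n,j-1}$, and $\Pi_{n,j}\to0$ for each fixed $j$. Thus $M_n[1]=1-\Pi_{n,n_0-1}$, and finitely many terms have no effect on the limit of a mean. This proves part 1.

The mean in part 2 equals $\eta\sum_j\varepsilon_j\Pi_{n,j}(\xi_j-\xi_{j+1})$. By summation by parts, its norm is at most $\sup_j\|\xi_j\|$ times

$$
\varepsilon_{n_0}\Pi_{n,n_0}+\varepsilon_n+\sum_{j=n_0+1}^n\Pi_{n,j}\big(|\varepsilon_j-\varepsilon_{j-1}|+\eta\alpha_j\varepsilon_{j-1}\big).
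$$

This tends to zero by part 1, together with dominated convergence in the summable case. □

## 3. Main Results

Let $A_1,\dots,A_N$ be maximal monotone. Let $E\subset\{1,\dots,N\}$ be a possibly empty set such that $A_i$ is $\theta_i$-ism for each $i\in E$. Given step sizes $\lambda_n^i>0$, put

$$
R_n^i=I-\lambda_n^iA_i\quad(i\in E),\qquad R_n^i=J^{A_i}_{\lambda^i_n}\quad(i\notin E).
$$

Fix $\ell\in\{0,\dots,N\}$, a contraction $g\colon\mathcal H\to\mathcal H$ with coefficient $k\in[0,1)$, and $x_0\in\mathcal H$. We study

$$
\begin{cases}y_n=\alpha_ng(x_n)+(1-\alpha_n)R_n^\ell\cdots R_n^1x_n,\\ x_{n+1}=R_n^N\cdots R_n^{\ell+1}y_n,\end{cases}\tag{5}
$$

where an empty composition is the identity. Process (1) is the case $\ell=2$ with the operators $I-V,B_2,I-T_1,\dots,I-T_m,B_1$, in this order. We use the following conditions.

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
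- **(C2)** $\limsup_n\lambda_n^i<2\theta_i$ for $i\in E$.
- **(C3)** There is $c\in[0,\infty]$ such that $\alpha_n/(\lambda_n^i)^2\to c$ for every $i$.
- **(C4)** $\lambda_n^i=\lambda_n$ for every $i$, $\varepsilon_n:=\alpha_n/\lambda_n\to0$, and either $\sum|\varepsilon_n-\varepsilon_{n-1}|<\infty$ or $|\varepsilon_n-\varepsilon_{n-1}|=o(\alpha_n)$.

If $c>0$, then (C1) and (C3) imply (C2). The choice $\alpha_n=1/(n+2)$, $\lambda_n=\sqrt{\alpha_n}$ satisfies all four conditions with $c=1$.

**Theorem 1.** *Let $\{x_n\}$ be generated by (5), and assume (C1)–(C3).*

*(a) If $c=0$ and $\Gamma\ne\emptyset$, then $\{x_n\}$ converges strongly to the fixed point of $P_\Gamma g$.*

*(b) If $0<c<\infty$, (C4) holds and $Z\neq\emptyset$, then $\{x_n\}$ converges strongly to the point $p_c\in Z$ determined by (4).*

*(c) If $c=\infty$, (C4) holds, $Z\ne\emptyset$ and $\sum_iA_i$ is maximal monotone, then $\{x_n\}$ converges strongly to the fixed point of $P_Zg$.*

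**Proof.** Let $s_n^i$ be the point to which $R_n^i$ is applied in (5). Put $t_n^i=R_n^is_n^i$, $t_n^0=x_n$, and

$$
d_n^i=s_n^i-t_n^i,\qquad b_n^i=\frac{d_n^i}{\lambda_n^i},\qquad v_n^i=\frac{d_n^i}{\sqrt{\alpha_n}},\qquad h_n=g(x_n)-t_n^\ell .
$$

Let $a_n^i=s_n^i$ for $i\in E$ and $a_n^i=t_n^i$ otherwise. Then $b_n^i\in A_ia_n^i$, $y_n=t_n^\ell+\alpha_nh_n$, and

$$
t_n^i=x_n-(L\mathbf d_n)^i+\mathbb 1_{\{i>\ell\}}\alpha_nh_n,\qquad x_{n+1}=x_n-\sum_id_n^i+\alpha_nh_n.\tag{6}
$$

The letter $C$ denotes constants independent of the iteration index.

Let $p$ be the asserted limit. Choose $\mathbf w$ with $(p,\mathbf w)\in K$, taking $\mathbf w=\mathbf 0$ in case (a) and $\mathbf w=\mathbf w_c$ in case (b). Put $u_n^i=\lambda_n^iw^i$. In all three cases,

$$
\sum_iu_n^i=0,\qquad \frac{\mathbf u_n}{\sqrt{\alpha_n}}\to\mathbf q,\tag{7}
$$

where $\mathbf q=\mathbf w_c/\sqrt c$ in case (b) and $\mathbf q=\mathbf 0$ otherwise. Define

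$$
r_n=\|x_n-p\|,\qquad X_n=\big(r_n^2+\|\mathbf v_n-\mathbf q\|^2\big)^{1/2},
$$

$$
\Lambda_n=\langle p-g(p),x_n-p\rangle+\langle L\mathbf q,\mathbf v_n-\mathbf q\rangle .
$$

**Step 1.** We claim that there are $\eta\in(0,1]$, $n_0$ and $\sigma_n\to0$ such that

$$
r_{n+1}^2\le r_n^2-2\eta\alpha_nX_n^2-2\alpha_n\Lambda_n+\alpha_n\sigma_n\qquad(n\ge n_0).\tag{8}
$$

We omit the index $n$ where possible and put $\mathbf e=\mathbf d-\mathbf u$. For each $i$,

$$
\|s^i-p\|^2-\|t^i-p\|^2=\|d^i\|^2+2\langle u^i,t^i-p\rangle+2\langle e^i,t^i-p\rangle .\tag{9}
$$

Since $\sum_iu^i=0$, formulas (6) and (2) give, respectively,

$$
\sum_i\langle u^i,t^i-p\rangle=-\langle\mathbf u,L\mathbf d\rangle+\alpha\Big\langle\sum_{i>\ell}u^i,h\Big\rangle,\qquad
\|\mathbf d\|^2-2\langle\mathbf u,L\mathbf d\rangle=\|\mathbf e\|^2+2\langle L\mathbf u,\mathbf e\rangle .
$$

Sum (9) over $i$ and use $\|y-p\|^2-\|t^\ell-p\|^2=2\alpha\langle h,t^\ell-p\rangle+\alpha^2\|h\|^2$. We obtain the identity

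$$
r_{n+1}^2=r_n^2-Q-2\langle L\mathbf u,\mathbf e\rangle+2\alpha G,\tag{10}
$$

where

$$
Q=\sum_i\big(\|e^i\|^2+2\langle e^i,t^i-p\rangle\big),\qquad G=\Big\langle h,\ t^\ell-p-\sum_{i>\ell}u^i+\frac\alpha2h\Big\rangle .
$$

We first estimate $Q$. For $i\notin E$, monotonicity gives $\langle e^i,t^i-p\rangle\ge0$. For $i\in E$, we have $e^i=\lambda^i(A_is^i-A_ip)$ and $t^i=s^i-e^i-u^i$, so

$$
\|e^i\|^2+2\langle e^i,t^i-p\rangle\ge\Big(\frac{2\theta_i}{\lambda^i}-1\Big)\|e^i\|^2-2\langle e^i,u^i\rangle .
$$

In case (a), $u^i=0$, and by (C2) the coefficient is eventually bounded below by a positive number. In cases (b) and (c), the right side is at least

$$
\Big(\frac{\theta_i}{\lambda}-1\Big)\|e^i\|^2-\frac{\lambda}{\theta_i}\|u^i\|^2,
$$

with $\lambda\to0$ and $\|u^i\|^2=O(\alpha)$. Hence, in every case, there is $\delta\in(0,1]$ such that $Q\ge\delta\|\mathbf e\|^2-o(\alpha)$ for large $n$.

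To estimate $G$, note that

$$
\|t^\ell-x_n\|+\|\mathbf u\|\le C\sqrt\alpha\,(1+X_n),\qquad\|g(x_n)-x_n\|\le C(1+X_n).
$$

Therefore

$$
\begin{aligned}
G&\le\langle g(x_n)-x_n,x_n-p\rangle+C\sqrt\alpha\,(1+X_n^2)\\
&\le-(1-k)r_n^2-\langle p-g(p),x_n-p\rangle+C\sqrt\alpha\,(1+X_n^2).
\end{aligned}
$$

By (7), $\mathbf u=\sqrt\alpha\,(\mathbf q+o(1))$ and $\mathbf e=\sqrt\alpha\,(\mathbf v-\mathbf q+o(1))$. Substitution in (10) yields

$$
r_{n+1}^2\le r_n^2-\alpha\big(2(1-k)r_n^2+\delta\|\mathbf v-\mathbf q\|^2\big)-2\alpha\Lambda_n+o(\alpha)(1+X_n^2).
$$

This proves (8) with $\eta=\frac13\min\{2(1-k),\delta\}$.

**Step 2.** Use the means of Lemma 2 with these $\eta$ and $n_0$. Since $X_n\ge r_n$, inequality (8) gives

$$
r_{n+1}^2\le(1-\eta\alpha_n)r_n^2-\eta\alpha_nX_n^2-2\alpha_n\Lambda_n+\alpha_n\sigma_n .
$$

Iterating, we find

$$
r_{n+1}^2+M_n[X_j^2]\le-\frac2\eta M_n[\Lambda_j]+o(1).\tag{11}
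$$

Now $\frac2\eta|\Lambda_j|\le CX_j\le\frac12X_j^2+C$. It follows that $\{x_n\}$ and $\{M_n[\|\mathbf v_j\|^2]\}$ are bounded. In particular, the sequence $(M_n[x_j],M_n[\mathbf v_j])$ is bounded.

**Step 3.** Let $(\bar x,\bar{\mathbf v})$ be a weak cluster point of this sequence. We show that $(\bar x,\sqrt c\,\bar{\mathbf v})\in K$ in cases (a) and (b), and that $\bar x\in Z$ in case (c).

Call a sequence *negligible* if the norm of its $j$th term is at most $o(1)(1+\|\mathbf v_j\|^2)$. By Lemma 2, the means of a negligible sequence tend to zero. From (6) and the boundedness of $\{x_j\}$,

$$
\|h_j\|\le C(1+\|\mathbf v_j\|),\qquad\|a_j^i-x_j\|+\|x_{j+1}-x_j\|\le C\sqrt{\alpha_j}\,(1+\|\mathbf v_j\|).\tag{12}
$$

Also, $b_j^i=(\sqrt{\alpha_j}/\lambda_j^i)v_j^i$. Put $S_j=\sum_ib_j^i$. We claim that

$$
M_n[S_j]\to0,\qquad M_n[\langle S_j,x_j\rangle]\to0.\tag{13}
$$

If $c=0$, both sequences are negligible. If $c>0$, then (6) and (C4) give

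$$
S_j=\frac{x_j-x_{j+1}}{\lambda_j}+\varepsilon_jh_j,
$$

$$
\langle S_j,x_j\rangle=\frac{\|x_j\|^2-\|x_{j+1}\|^2}{2\lambda_j}+\frac{\|x_j-x_{j+1}\|^2}{2\lambda_j}+\varepsilon_j\langle h_j,x_j\rangle .
$$

In each formula, part 2 of Lemma 2 applies to the first term, and the other terms are negligible by (12). This proves (13).

Fix $f^i\in A_iz^i$ for $i=1,\dots,N$. Monotonicity gives $\sum_i\langle b_j^i-f^i,a_j^i-z^i\rangle\ge0$. In all three cases $\alpha_j/\lambda_j^i\to0$, so $\langle b_j^i-f^i,a_j^i-x_j\rangle$ is negligible by (12). We may thus replace $a_j^i$ by $x_j$ when taking means. Using (13) and $M_n[1]\to1$, we get

$$
\limsup_n\sum_i\big(\langle M_n[b_j^i],z^i\rangle+\langle f^i,M_n[x_j]-z^i\rangle\big)\le0.\tag{14}
$$

If $c<\infty$, then $\mathbf b_j-\sqrt c\,\mathbf v_j$ is negligible. Along the chosen subsequence, $M_n[\mathbf b_j]$ therefore converges weakly to $\bar{\mathbf w}=\sqrt c\,\bar{\mathbf v}$. By (13), $\sum_i\bar w^i=0$. By (14) and Lemma 1, $(\bar x,\bar{\mathbf w})\in K$. For $c=0$ this says that $\bar x\in\Gamma$.

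In case (c), take $z^1=\dots=z^N=z$. Then (13) and (14) give $\langle f,z-\bar x\rangle\ge0$ whenever $f\in\sum_iA_iz$. Maximality of the sum implies $\bar x\in Z$.

**Step 4.** Along the subsequence of Step 3, $M_n[\Lambda_j]$ converges to

$$
\langle p-g(p),\bar x-p\rangle+\langle L\mathbf q,\bar{\mathbf v}-\mathbf q\rangle .
$$

In cases (a) and (c), the second term vanishes, and the first is nonnegative because $p=P_\Gamma g(p)$ or $p=P_Zg(p)$, respectively. In case (b), the second term equals $c^{-1}\langle L\mathbf w_c,\bar{\mathbf w}-\mathbf w_c\rangle$, and the sum is nonnegative by (4).

Every subsequence of the means has a weakly convergent subsequence, so $\liminf_nM_n[\Lambda_j]\ge0$. Now (11) gives $r_n\to0$. □

**Remark 1.** The hypotheses of [3, Theorem 1] imply (C1)–(C3) with $c=0$, so part (a) contains that theorem. Part (a) is essentially known, and [5] has finer conditions for related processes. Our contribution lies in parts (b) and (c). Step sizes in fixed proportions, $\lambda_n^i=\omega_i\lambda_n$ with $\omega_i>0$, are covered there by replacing $A_i$ with $\omega_iA_i$.

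In general, $p_c$ depends on $c$ and may lie outside $\Gamma$ even if $\Gamma\neq\emptyset$ (see Section 4.3). For paramonotone operators neither happens. The reason is the product structure of $K$, observed for two operators in [15].

**Corollary 1.** *In Theorem 1(b), suppose that every $A_i$ is paramonotone. Then $Z$ is closed and convex, and $\{x_n\}$ converges strongly to the fixed point of $P_Zg$. If, in addition, $\Gamma\ne\emptyset$, then $Z=\Gamma$.*

**Proof.** Let $(p,\mathbf w),(p',\mathbf w')\in K$. The numbers $\langle w^i-w'^i,p-p'\rangle$ are nonnegative and have sum zero, so they all vanish. Hence $(p,\mathbf w')\in K$. Thus $K=Z\times W$ for some set $W$, and $Z$ is closed and convex by Lemma 1. Taking $\mathbf w=\mathbf w_c$ in (4) gives $p_c=P_Zg(p_c)$. If $\Gamma\neq\emptyset$, then $\mathbf 0\in W$, whence $Z=\Gamma$. □

For process (1), only $B_1$ and $B_2$ need to be checked for paramonotonicity. The next theorem shows that the additional hypotheses on the operators in parts (a) and (c) cannot be omitted.

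**Theorem 2.** *Fix parameters satisfying (C1), (C3) and (C4). The following are equivalent.*

1. *For every Hilbert space and all data in (5) with $Z\ne\emptyset$, the sequence $\{x_n\}$ converges strongly to a point of $Z$.*
2. *For every Hilbert space, all $\hat x,x_0$, and all maximal monotone $B_1,B_2$ whose sum has a zero, the sequence*
$$
x_{n+1}=J^{B_1}_{\lambda_n}\big(\alpha_n\hat x+(1-\alpha_n)J^{B_2}_{\lambda_n}x_n\big)
$$
*has a weak cluster point in $(B_1+B_2)^{-1}0$.*
3. $0<c<\infty$.

**Proof.** Theorem 1(b) shows that 3 implies 1, and clearly 1 implies 2. For the remaining implication, let $\mathcal H$ be the space of square-summable complex sequences $(x(j))_{j\ge1}$, regarded as a real Hilbert space.

Suppose that $c=0$. Put

$$
(B_2x)(j)=\frac{\mathrm i}{j}\,(x(j)-1),\qquad B_1=-B_2,\qquad\hat x=0.
$$

Both operators are continuous and monotone on $\mathcal H$, hence maximal monotone, and their sum vanishes identically. Each coordinate of $\{x_n\}$ is an instance of (5) in $\mathbb C$ whose only common zero is $1$. By Theorem 1(a), $x_n(j)\to1$ for every $j$. Consequently $\|x_n\|\to\infty$, and 2 fails.

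Suppose that $c=\infty$. On $D=\{x:\sum_j j^2|x(j)|^2<\infty\}$, put

$$
(B_2x)(j)=\mathrm i\,j\,x(j),\qquad B_1=-B_2,
$$

and let $\hat x(j)=1/j$. Both operators are monotone and $I+B_1$, $I+B_2$ are surjective, so both are maximal monotone. The zero set of their sum is $D$. In each coordinate the sum is the zero operator on $\mathbb C$, so Theorem 1(c) gives $x_n(j)\to1/j$. The only possible weak cluster point is $\hat x\notin D$, and 2 fails again. □

The variation requirement in (C4) cannot simply be deleted either. The following example uses resonance with a rotation, as does the continuous-time counterexample in [13].

**Example 1.** Take $\mathcal H=\mathbb C$, $N=1$, $\ell=0$, $E=\emptyset$, $A_1x=\mathrm ix$ and $g\equiv1$, so that $Z=\{0\}$. With $\zeta_n=(n+10)^{-1/2}$ and $\phi_0=0$, define

$$
\lambda_n=\zeta_n(2+\cos\phi_n),\qquad\phi_{n+1}=\phi_n+\arctan\lambda_n,\qquad\alpha_n=\lambda_n^2 .
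$$

Conditions (C1)–(C3) hold with $c=1$. The sequence $\xi_n=e^{\mathrm i\phi_n}x_n$ satisfies

$$
\xi_{n+1}=\frac{\alpha_ne^{\mathrm i\phi_n}+(1-\alpha_n)\xi_n}{\sqrt{1+\alpha_n}}.
$$

If $x_n\to0$, then $\xi_{n+1}-\xi_n=\alpha_n(e^{\mathrm i\phi_n}+o(1))$, and hence $\sum_{j\le n}\alpha_j\cos\phi_j=o(\sum_{j\le n}\alpha_j)$. However, with $\psi(\phi)=2\sin\phi+\frac14\sin2\phi$, Taylor's formula gives

$$
\alpha_j\cos\phi_j=\tfrac12\zeta_j\lambda_j+\zeta_j\big(\psi(\phi_{j+1})-\psi(\phi_j)\big)+O(\zeta_j^3).
$$

The first term is at least $\alpha_j/6$, and the other two have bounded partial sums. This contradiction shows that $x_n\not\to0$.

For regular parameters at the critical scale, the iteration also computes the multipliers, although it does not carry them from one iteration to the next. We keep the notation $b_n^i\in A_ia_n^i$ from the proof of Theorem 1.

**Theorem 3.** *Let $Z\ne\emptyset$ and $c\in(0,\infty)$. Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with limit zero, and suppose that*

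$$
\lambda_n^i=\lambda_n=\sqrt{\alpha_n/c},\qquad\limsup_n\Big(\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\Big)<2(1-k).
$$

*Then $(x_n,\mathbf b_n)\to(p_c,\mathbf w_c)$ strongly, and*

$$
\|x_{n+1}-x_n\|=O(\alpha_n),\qquad\Big\|\sum_ib_n^i\Big\|+\max_i\|a_n^i-x_n\|=O(\sqrt{\alpha_n}).\tag{15}
$$

**Proof.** We have $1/\alpha_n=O(n)$, and $\varepsilon_n=\sqrt{c\alpha_n}$ decreases to zero. Thus (C1)–(C4) hold and $x_n\to p_c$. Put $D_n=\|x_{n+1}-x_n\|/\alpha_n$. By (8), for large $n$,

$$
2\eta X_n^2\le(r_n+r_{n+1})D_n-2\Lambda_n+\sigma_n,\qquad\text{and hence}\qquad\|\mathbf v_n\|^2\le C(1+D_n).\tag{16}
$$

Since $\alpha_nD_n$ is bounded, so are $\mathbf d_n$, $h_n$ and all the intermediate points of (5).

We bound $D_n$ by comparing consecutive iterations, as in [16], after rescaling the earlier one. Choose $\mu\in(0,2(1-k))$ larger than the limit superior in the hypothesis. For large $n$, put

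$$
\varrho=\lambda_n/\lambda_{n-1},\qquad\Psi z=x_n+\varrho(z-x_n).
$$

Then $0\le1-\varrho\le1-\varrho^2\le\mu\alpha_n$ and $\varrho\alpha_{n-1}=\alpha_n/\varrho$. By (12) and (16),

$$
\Omega:=\sum_i\|a_{n-1}^i-\Psi a_{n-1}^i\|^2\le C\alpha_n^3(1+D_{n-1}).
$$

Fix $i$ and set

$$
e=\lambda_n(b_n^i-b_{n-1}^i)=(s_n^i-\Psi s_{n-1}^i)-(t_n^i-\Psi t_{n-1}^i).
$$

The difference $\|s_n^i-\Psi s_{n-1}^i\|^2-\|t_n^i-\Psi t_{n-1}^i\|^2$ equals $2\langle e,a_n^i-\Psi a_{n-1}^i\rangle\pm\|e\|^2$, with the minus sign exactly when $i\in E$. Moreover, $\langle e,a_n^i-a_{n-1}^i\rangle\ge0$, and for $i\in E$ this inner product is at least $\|e\|^2$ once $\lambda_n\le\theta_i$. In both cases the difference is at least

$$
\|e\|^2+2\langle e,a_{n-1}^i-\Psi a_{n-1}^i\rangle\ge-\|a_{n-1}^i-\Psi a_{n-1}^i\|^2.\tag{17}
$$

For the viscosity step, we have

$$
\begin{aligned}
y_n-\Psi y_{n-1}={}&(1-\alpha_n)(t_n^\ell-\Psi t_{n-1}^\ell)+\alpha_n\big(g(x_n)-g(x_{n-1})\big)\\
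&+\alpha_n(t_{n-1}^\ell-\Psi t_{n-1}^\ell)+\alpha_n(1-\varrho^{-1})h_{n-1},
\end{aligned}\tag{18}
$$

and the last two terms are $O(\alpha_n^2)$.

Note that $x_n-\Psi x_{n-1}=\varrho(x_n-x_{n-1})$ and $\Psi x_n=x_n$. Put

$$
Y=\big(\varrho^2\|x_n-x_{n-1}\|^2+\Omega\big)^{1/2},\qquad\chi=1-\alpha_n+k\alpha_n/\varrho .
$$

Applying (17) for $i\le\ell$ gives $\|t_n^\ell-\Psi t_{n-1}^\ell\|\le Y$. Next apply (18), and then (17) for $i>\ell$. The result is

$$
\alpha_n^2D_n^2\le(\chi Y+C\alpha_n^2)^2+\Omega .
$$

Since $Y^2=\alpha_n^2\varrho^{-2}D_{n-1}^2+\Omega$ and $Y\le C\alpha_n(1+D_{n-1})$, it follows that

$$
D_n^2\le\chi^2\varrho^{-2}D_{n-1}^2+C\alpha_n(1+D_{n-1}).
$$

Here $\chi^2\varrho^{-2}\le1-(2(1-k)-\mu)\alpha_n+O(\alpha_n^2)$. Hence there is $\delta'>0$ such that $D_n^2\le(1-\delta'\alpha_n)D_{n-1}^2+C\alpha_n$ for large $n$, and $\{D_n\}$ is bounded.

By (16), $\{\mathbf v_n\}$ is bounded. Now (15) follows from (12) and the formula $\sum_ib_n^i=(x_n-x_{n+1})/\lambda_n+\varepsilon_nh_n$.

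Finally, $a_n^i\to p_c$, and the graph of each $A_i$ is strong–weak sequentially closed. Every weak cluster point $\mathbf w$ of $\mathbf b_n=\sqrt c\,\mathbf v_n$ therefore satisfies $(p_c,\mathbf w)\in K$. By (4), $\liminf_n\Lambda_n\ge0$. The first inequality in (16) gives $X_n\to0$, and so $\mathbf b_n\to\mathbf w_c$. □

**Remark 2.** Theorem 3 applies to $\alpha_n=a/(n+b)$ with $b>a>1/(2(1-k))$, and then the residual in (15) is $O(n^{-1/2})$. We claim no rate for $\|x_n-p_c\|$.

**Remark 3.** Ryu [17] and Malitsky and Tam [18] showed that a stationary resolvent splitting for $N$ general operators, using each resolvent once per iteration, must carry at least $N-1$ vectors between iterations. Process (5) carries only $x_n$, and at the critical scale it still solves every solvable inclusion. There is no conflict, since its parameters vary with $n$.

## 4. Applications

In Sections 4.1 and 4.2 we take $\alpha_n=1/(n+2)$ and $\lambda_n=\sqrt{\alpha_n}$, with arbitrary $\hat x,x_0\in\mathcal H$.

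### 4.1. Inconsistent Convex Feasibility Problem

Let $C_1,\dots,C_N$ be nonempty closed convex sets, and put $\Phi(x)=\frac12\sum_i\|x-P_{C_i}x\|^2$. If the sets intersect, then $\operatorname{argmin}\Phi$ is their intersection.

**Theorem 4.** *Suppose that $\Phi$ attains its minimum. Put $R_n^i=(1-\lambda_n)I+\lambda_nP_{C_i}$. Then the sequence*

$$
x_{n+1}=R_n^N\cdots R_n^1\big(\alpha_n\hat x+(1-\alpha_n)x_n\big)
$$

*converges strongly to the minimizer of $\Phi$ nearest to $\hat x$, and $\|\nabla\Phi(x_n)\|=O(n^{-1/2})$.*

**Proof.** The operators $A_i=I-P_{C_i}$ are $1$-ism and their sum is $\nabla\Phi$. Apply Corollary 1 with $g\equiv\hat x$. The rate follows from Theorem 3, because $\|\nabla\Phi(x_n)\|\le\|\sum_ib_n^i\|+\sum_i\|a_n^i-x_n\|$. □

**Remark 4.** The feasibility result [3, Theorem 3] requires a nonempty intersection. Strong underrelaxation for inconsistent linear systems goes back to [19]. For general convex sets and without anchoring, the limit cycles of underrelaxed cyclic projections need not converge as the relaxation tends to zero [20].

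### 4.2. Minimization of a Sum of Convex Functions

**Theorem 5.** *Let $f_1,\dots,f_N$ be proper, lower semicontinuous and convex, and suppose that $0\in\sum_i\partial f_i(p)$ for some $p$. Then the sequence*

$$
x_{n+1}=\operatorname{prox}_{\lambda_nf_N}\cdots\operatorname{prox}_{\lambda_nf_1}\big(\alpha_n\hat x+(1-\alpha_n)x_n\big)
$$

*converges strongly to the minimizer of $\sum_if_i$ nearest to $\hat x$.*

**Proof.** Take $A_i=\partial f_i$ and $(p,\mathbf w)\in K$. Every point of $Z$ is a minimizer. Conversely, if $x$ is a minimizer, the inequalities $f_i(x)\ge f_i(p)+\langle w^i,x-p\rangle$ add up to an equality. Each is then an equality, so $w^i\in\partial f_i(x)$ and $x\in Z$. Apply Corollary 1. □

**Remark 5.** Unlike the analysis of the incremental proximal method in [21], Theorem 5 needs neither finite dimension nor a bound on subgradients. Any number of the $f_i$ may be indicator functions.

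### 4.3. The Critical Limit for a Resolvent Followed by a Projection

**Theorem 6.** *Let $B$ be a bounded linear monotone operator, $\mathcal X$ a closed subspace, and $g$ a contraction. Assume (C1), (C3) and (C4) with $0<c<\infty$, and put $Z=\{p\in\mathcal X:P_{\mathcal X}Bp=0\}$. Then the sequence*

$$
x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)P_{\mathcal X}J^B_{\lambda_n}x_n
$$

*converges strongly to the unique $p\in Z$ with $P_Z\big(B^*Bp+c(p-g(p))\big)=0$.*

**Proof.** Take $N=\ell=2$, $E=\emptyset$, $A_1=B$, and let $A_2$ be the normal cone operator of $\mathcal X$. Then $K=\{(p,(Bp,-Bp)):p\in Z\}$ and $L(Bp,-Bp)=(Bp,0)$. Since $Z$ is a closed subspace, (4) is equivalent to the stated equation. Apply Theorem 1(b). □

**Remark 6.** If $B$ is skew-adjoint and $P_{\mathcal X}BP_{\mathcal X}=0$, this is the limit found in [5, Theorem 6.1] when the fixed-point correction is $P_{\mathcal X}$. It need not be a common zero [5, Example 5.2]. That theorem allows some other linear corrections and uses a different variation condition. The case $P_{\mathcal X}BP_{\mathcal X}\neq0$ is raised as a question in [5, Section 8]. Theorem 6 answers it for the projection correction under (C4), and Theorem 1(b) gives the nonlinear version.

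## 5. Concluding Remarks

The process of Nandal, Chugh and Postolache converges strongly without a common solution, provided that the sum of its operators has a zero and the parameters satisfy (C1), (C3) and (C4) with $0<c<\infty$. Among parameters satisfying these three conditions, this range of $c$ is necessary for solving every solvable problem. For paramonotone operators the limit is the usual viscosity solution, so it agrees with the limit in [3] whenever the problem is consistent.

We have not treated the case in which $\alpha_n/\lambda_n^2$ has no limit, or the mixed case in which some step sizes vanish at the critical rate while others stay away from zero. Extending Theorem 1(b) to Banach spaces would require a substitute for the identity (10).
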